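# Morse theory for smooth constrained problems without a priori normality assumptions

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a smooth problem with finitely many equality and inequality constraints and a closed convex set constraint. Each Fritz John multiplier is assigned an *order*, which extends the Morse index to abnormal points. Without any constraint qualification, we prove that across a compact layer of the feasible set, the homotopy and homology of the sublevel sets in degrees below $j$ can change only if some multiplier has order at most $j$.

For equality constraints in $\mathbb R^n$ with a compact feasible set, we compute the change in homology when the multipliers of order at most $j$ are nondegenerate. This gives Morse inequalities in which an abnormal point is counted through the topology of its set of multipliers.

The same method shows that every closed sub-Riemannian manifold of step two carries a closed normal geodesic. It also shows that two points of any closed connected sub-Riemannian manifold are joined by a Goh trajectory or by arbitrarily long normal geodesics.

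## 1. Problem statement

Let $X$ be a real Hilbert space and $C\subset X$ a closed convex set. For $f:X\to\mathbb R$, $F_1:X\to\mathbb R^{k_1}$ and $F_2:X\to\mathbb R^{k_2}$, we study the problem

$$(P)\qquad f(x)\to\min,\quad x\in C,\quad F_1(x)\le0,\quad F_2(x)=0 .$$

Put $k=k_1+k_2$, $F=(F_1,F_2)$ and $\Phi=(f,F)$. We assume that $\Phi$ is of class $C^2$, and that $\Phi''$ is bounded and uniformly continuous on bounded sets. Fix a closed subspace $\mathcal I$ with $C+\mathcal I=C$, called an invariant linear subspace in [1]. Let $S$ be the feasible set and $S^c=\{x\in S: f(x)\le c\}$.

By the extremum principle of Arutyunov and Pereira [1], every local minimum, normal or not, has a multiplier whose Lagrangian has a nonnegative Hessian on a subspace of codimension at most $k$ in $\mathcal I$. A strict local minimum is a point at which a component of $S^c$ is born. Our purpose is to describe the other changes in the topology of $S^c$, again without assuming normality.

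Let $\mathcal L(x,\lambda)=\langle\lambda,\Phi(x)\rangle$, where $\lambda=(\lambda_0,\lambda_1,\lambda_2)$. Primes denote derivatives in $x$, and $N(x,C)$ is the normal cone. A *multiplier* at $x\in S$ is a vector $\lambda$ such that

$$-\mathcal L'(x,\lambda)\in N(x,C),\quad \lambda_0\ge0,\quad\lambda_1\ge0,\quad\langle\lambda_1,F_1(x)\rangle=0,\quad|\lambda|=1 .$$

**Definition 1.1.** Delete the inequalities that are inactive at $x$, and reduce $k$ accordingly. The *order* of a multiplier $\lambda$ is

$$\min\{\operatorname{codim}_{\mathcal I}\Pi:\ \Pi\subset\mathcal I\cap\operatorname{Ker}\Phi'(x),\ \ \mathcal L''(x,\lambda)\ge0\text{ on }\Pi\}-k, \tag{1}$$

where $\Pi$ ranges over linear subspaces.

Equivalently, the order is

$$\operatorname{rank}\Phi'(x)|_{\mathcal I}+\operatorname{ind}\mathcal L''(x,\lambda)|_{\mathcal I\cap\operatorname{Ker}\Phi'(x)}-k, \tag{2}$$

where ind is the negative index. It may be negative or $+\infty$. If $C=\mathcal I=X$, $k_1=0$ and $F'(x)$ is onto, it is the Morse index of $f|_S$.

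For the rest of this section, let $C=\mathcal I=X=\mathbb R^n$ and $k_1=0$, and let $x\in S$ have a multiplier. Put

$$V=\operatorname{Ker}F'(x),\qquad d=\operatorname{corank}F'(x),\qquad Q(h)=F''(x)[h,h]\bmod\operatorname{Im}F'(x)\quad(h\in V).$$

There are two cases.

* If $f'(x)|_V\ne0$, put $\nu=1$, $A=\{\lambda\in\mathbb R^{k+1}:\mathcal L'(x,\lambda)=0\}$ and $f_0(h)=f'(x)h$.
* If $f'(x)|_V=0$, put $\nu=2$, $A=\{\lambda:\lambda_0=1,\ \mathcal L'(x,\lambda)=0\}$ and $f_0(h)=\frac12\mathcal L''(x,\bar\lambda)[h,h]$ for some $\bar\lambda\in A$.

In both cases $A$ is an affine space of dimension $d$. The *lower link*

$$\Gamma(x)=\{h\in V:\ |h|=1,\ Q(h)=0,\ f_0(h)\le0\}$$

does not depend on the choice of $\bar\lambda$.

**Definition 1.2.** A multiplier $\lambda$ is *degenerate* if there is $h\in V\setminus\{0\}$ such that $Q(h)=0$ and $\mathcal L''(x,\lambda)[h,\cdot]$ vanishes on $\operatorname{Ker}\Phi'(x)$.

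For $d=0$ this is degeneracy in the sense of Morse.

Let $A_i$ be the set of $\lambda\in A$ for which $\mathcal L''(x,\lambda)$ has exactly $i$ nonpositive eigenvalues both on $V$ and on $\operatorname{Ker}\Phi'(x)$. The *Morse numbers* of $x$ are

$$m_q(x)=\sum_i\dim H_c^{\,q+d-i}(A_i),\qquad q\in\mathbb Z .$$

Here $H_c$ is cohomology with compact supports. Homology is singular, coefficients are in $\mathbb Z_2$ unless stated otherwise, and $\tilde H_{-1}(\emptyset)=\mathbb Z_2$. If $d=0$, then $m_q(x)$ is $1$ when $q$ is the Morse index and $0$ otherwise.

## 2. Main results

Fix an integer $j\ge0$. We say that a space $B$ is *$j$-compressible* into $B'\subset B$ if the following holds for every compact polyhedral pair $(P,P_0)$ and every continuous $g:(P,P_0)\to(B,B')$.

* If $\dim P\le j$, then $g|_{P_0}$ extends to a continuous map $P\to B'$.
* If $\dim P<j$, this extension can be chosen homotopic to $g$ in $B$ relative to $P_0$.

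The inclusion then induces isomorphisms on $\pi_q$ and on $H_q$, with any coefficients, for $q<j$. Also, $B\neq\emptyset$ implies $B'\neq\emptyset$.

**Theorem 2.1. (Deformation)** *Suppose that $\{x\in S:a\le f(x)\le b\}$ is compact and that none of its points has a multiplier of order at most $j$. Then $S^b$ is $j$-compressible into $S^a$.*

**Theorem 2.2. (Morse inequalities)** *Let $C=\mathcal I=X=\mathbb R^n$ and $k_1=0$, and let $S$ be compact. Suppose that every multiplier of order at most $j$ is nondegenerate. Then the set $Z_j$ of points having such a multiplier is finite. For $0\le q<j$, every $c$, and all small $\varepsilon>0$,*

$$H_q(S^{c+\varepsilon},S^{c-\varepsilon})\cong\bigoplus_{x\in Z_j,\ f(x)=c}\tilde H_{q-1}(\Gamma(x)), \tag{3}$$

$$\dim H_q(S)\le\sum_{x\in Z_j}\dim\tilde H_{q-1}(\Gamma(x))\le\sum_{x\in Z_j}m_q(x). \tag{4}$$

*If all multipliers are nondegenerate, the Euler characteristic of $S$ equals $\sum_x\sum_q(-1)^qm_q(x)$, where $x$ runs over the points having a multiplier.*

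In (3) and (4), nothing is assumed about multipliers of order greater than $j$. The singular points carrying them need not be isolated, and no stratification of $S$ is required.

The next result is local and needs neither compactness of $S$ nor nondegeneracy.

**Theorem 2.3. (Extremum principle for families)** *Let $x_0\in S$ with $F_1(x_0)=0$, and let $\Lambda_j$ be the set of multipliers of order at most $j$ at $x_0$. Let $h,w:P\to X$ be continuous on a compact polyhedron of dimension at most $j$, and let $t_n\downarrow0$. Assume that*

$$f'(x_0)h\le0,\quad F_1'(x_0)h\le0,\quad F_2'(x_0)h=0,$$

*that $\operatorname{dist}(x_0+t_nh+\frac12t_n^2w,\,C)=o(t_n^2)$ uniformly on $P$, and that*

$$\sup_{s\in P,\ \lambda\in\Lambda_j}\big(\mathcal L''(x_0,\lambda)[h(s),h(s)]+\mathcal L'(x_0,\lambda)w(s)\big)<0, \tag{5}$$

*where $\sup\emptyset=-\infty$.*

*Then, for large $n$, the projection of the family $x_0+t_nh+\frac12t_n^2w$ onto $C$ is homotopic to a family of feasible points with $f<f(x_0)$. The homotopy stays in $C$, within $O(t_n)$ of $x_0$. Each of its points either is such a feasible point or satisfies $\mathcal L(x,\lambda)<\mathcal L(x_0,\lambda)$ for all $\lambda\in\Lambda_j$.*

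Finally, let $\Sigma$ be a closed connected manifold of positive dimension with smooth bracket-generating vector fields $Y_1,\dots,Y_l$. Consider the system $\dot\gamma=\sum u_iY_i(\gamma)$ with $u\in L^2([0,1],\mathbb R^l)$.

A *normal geodesic* is the projection of an orbit of the Hamiltonian $\frac12\sum\langle\psi,Y_i\rangle^2$. It is *closed* if the orbit is periodic. A *Goh trajectory* is a trajectory, possibly constant, along which a nonzero solution of the adjoint equation annihilates all the fields $Y_i$ and $[Y_i,Y_{i'}]$.

**Theorem 2.4.** *(i) If no Goh trajectory joins $p$ to $p'$, then normal geodesics of arbitrarily large length join them.*

*(ii) If the fields $Y_i$ and $[Y_i,Y_{i'}]$ span every tangent space, then $\Sigma$ carries a nonconstant closed normal geodesic.*

**Remark 1.** At a local minimum, (5) must fail. For $j=0$ this gives, for convex $C$, the existence of a multiplier of order at most zero and the inequality from which [1] deduces its principle by a minimax argument. Earlier index conditions for minima are in [2, 3]. For $j=1$, Theorem 2.1 is a mountain pass theorem.

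Unlike [1], we require $C$ to be convex, and this cannot simply be dropped. Take $f=x_2$ on the part of the unit disc where $x_2\ge-|x_1|$. Two components of $S^c$ merge at the origin, although $-f'(0)$ is not a limiting normal there.

**Remark 2.** The critical point theory of nonlinear programming [6] relies on constraint qualifications, and stratified Morse theory [7] relies on a Whitney stratification. When all zeros of $Q$ other than the origin are regular, comparison with the quadratic model by blowing up is classical [8]. The idea of computing the homology of a system of quadrics from the index function is due to Agrachev [4, 5], and our Appendix adapts it.

Theorem 2.4(i) was proved in [10] for points joined by no abnormal curve. A minimax principle for generic structures of rank at least three was obtained in [11]. Part (ii) was proved for contact manifolds in [12]. Small sub-Riemannian balls are studied under an index condition in [13].

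**Remark 3.** The shift by $k$ in (1) is exact. Let $C=\mathcal I=X=\mathbb R^n$, $k_1=0$ and $n\ge k$, and let $\lambda$ have order at most $j$ at $x$. Then an arbitrarily small change of $\Phi'(x)$ and $\Phi''(x)$ makes $x$ a normal nondegenerate critical point of Morse index at most $j$.

Indeed, take $\Pi$ as in (1), and a subspace $V'\subset\operatorname{Ker}\Phi'(x)$ of codimension $k$ that contains $\Pi$ or is contained in it. Approximate $\Phi'(x)$ by an operator with kernel $V'$ and range $\tilde\lambda^\perp$, where $\tilde\lambda$ is close to $\lambda$ and $\tilde\lambda_0>0$. Then add $\epsilon|\cdot-x|^2\tilde\lambda$ to $\Phi$, with a small generic $\epsilon\gg|\tilde\lambda-\lambda|$. The new Hessian is nondegenerate on $V'$ and positive on $\Pi\cap V'$.

**Example.** Let $f=-|x|^2$ and $F=(x_1^2-x_2^2,\,2x_1x_2)$ on $\mathbb R^2$, so that $S=\{0\}$. Here $A_2$ is a closed disc and $A_1$ is its exterior. Thus $m_0=2$ and $m_1=1$, giving Euler characteristic $1$, although no multiplier has a nonnegative Hessian.

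## 3. Correction of families of approximate solutions

All four theorems rest on Theorem 3.1 below, which concerns a mapping $\Psi$ with values in $\mathbb R^m$.

A unit vector $\lambda$ is a multiplier of $\Psi$ at $x\in C$ if $-\Psi'(x)^*\lambda\in N(x,C)$. Its order is defined by (1), with $\Psi$, $\langle\lambda,\Psi\rangle$ and $m-1$ in place of $\Phi$, $\mathcal L$ and $k$. A *$j$-family* is a continuous map defined on an open subset $P$ of a compact polyhedron of dimension at most $j$. We write $\operatorname{pr}_C$ for the metric projection.

**Definition 3.1.** Let $0<\gamma\le1$, $x\in C$ and $|\lambda|=1$. The pair $(x,\lambda)$ is *$(j,\gamma)$-regular* if at least one of the following holds.

* (R1) $\|\operatorname{pr}_C(x-\Psi'(x)^*\lambda)-x\|\ge\gamma$.
* (R2) On some $(j+1)$-dimensional subspace of $\mathcal I$, we have $\Psi'(x)h\in\mathbb R\lambda$ and $\langle\lambda,\Psi''(x)[h,h]\rangle\le-\gamma\|h\|^2$.

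**Lemma 3.1.** *Let $x_n\to x$ in $C$, let unit vectors $\lambda_n$ tend to $\lambda$, and let $\Psi_n'(x_n)\to\Psi'(x)$ and $\Psi_n''(x_n)\to\Psi''(x)$. Suppose that $\lambda$ is not a multiplier of order at most $j$ of $\Psi$ at $x$. Then, for some $\gamma$, the pair $(x_n,\lambda_n)$ is $(j,\gamma)$-regular for $\Psi_n$ for all large $n$.*

*Proof.* If $\lambda$ is not a multiplier, (R1) follows by continuity.

Otherwise, (2) gives a subspace $E=E_-\oplus E_1\subset\mathcal I$ of dimension $m+j$ with the following properties: $\Psi'(x)$ vanishes on $E_-$ and is injective on $E_1$, and $\langle\lambda,\Psi''(x)\rangle$ is negative definite on $E_-$. The spaces $E^n=\{h\in E:\Psi_n'(x_n)h\in\mathbb R\lambda_n\}$ have dimension at least $j+1$.

Any limit $h$ of unit vectors of $E^n$ satisfies $\Psi'(x)h\in\mathbb R\lambda$. Since $\lambda$ annihilates $\Psi'(x)\mathcal I$, we get $\Psi'(x)h=0$, so $h\in E_-$. Hence (R2) holds for large $n$. ∎

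**Theorem 3.1.** *Fix $\gamma,r,\epsilon,\delta\in(0,1]$, a number $M$, and a modulus of continuity $\omega$. There are $v_0,K>0$ with the following property.*

*Let $g:P\to C$ be a $j$-family, and let $\Psi_s$, $s\in P$, be mappings such that $v(s)=\Psi_s(g(s))$ is continuous and $|v|\le v_0$. On the set where $v(s)\ne0$, assume that:*

*(a) for $\|x-g(s)\|\le2r$, the mapping $\Psi_s(x)$ and its first two derivatives are continuous in $(s,x)$, both derivatives are bounded by $M$, and $\Psi_s''$ has modulus $\omega$;*

*(b) the pair $(x,\lambda)$ is $(j,\gamma)$-regular for $\Psi_s$ whenever $x\in C$, $\|x-g(s)\|\le r$, $|\lambda|=1$ and $\langle\lambda,v(s)\rangle\ge-\epsilon|v(s)|$.*

*Then there is a homotopy $g_t:P\to C$, $0\le t\le1$, with*

$$g_0=g,\qquad\Psi_s(g_1(s))=0,\qquad\|g_t(s)-g(s)\|\le K\sqrt{|v(s)|}.$$

*Moreover, every value $\Psi_s(g_t(s))$ has the form $\chi\,(v(s)+b)$ with $\chi\ge0$ and $|b|\le\delta|v(s)|$.*

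*Proof.* The proof has three stages. The first is a general position argument, of the kind used in index estimates for minimax points [9]. The second produces one correction step. The third iterates that step, using the auxiliary variable $\chi$ of [1] and aiming against the current error as in [17].

We work on $\{v\neq0\}$. The square-root estimate lets us extend the homotopy by $g$ elsewhere.

STAGE I. Let $T(s)$ be a norm-continuous $j$-family of operators on $\mathcal I$ of rank at least $j+1$, and let $b:P\to\mathcal I$ be continuous. We claim that there are continuous $y:P\to\mathcal I$, of arbitrarily small supremum norm, such that $T(b+y)$ vanishes nowhere.

Cover $P$ by countably many compact polyhedra $P_1$ of the following kind: there are linear maps $R:\mathbb R^{j+1}\to\mathcal I$ and $R':\mathcal I\to\mathbb R^{j+1}$, both bounded, such that $R'T(s)R$ is invertible on $P_1$. By Tietze's theorem, the continuous affine map

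$$y\mapsto R'T(b+y)|_{P_1},\qquad C_b(P,\mathcal I)\to C(P_1,\mathbb R^{j+1}),$$

is onto, and hence open. Since $\dim P_1\le j$, the nowhere vanishing maps form an open dense subset of its range. The preimage of this subset is therefore open and dense. Baire's theorem proves the claim.

STAGE II. Let $x:P\to C$ be continuous with $\|x-g\|\le r$. Let $a:P\to\mathbb R^m$ be continuous and uniformly small, and suppose that $(x,a/|a|)$ is $(j,\gamma)$-regular wherever $a\ne0$. We construct a continuous $\tilde x:P\to C$ such that $\Delta=\Psi_s(\tilde x)-\Psi_s(x)$ satisfies

$$\|\tilde x-x\|\le K_1\sqrt{|a|},\qquad|\Delta|\le K_1|a|,\qquad\langle a,\Delta\rangle\le-|a|^2. \tag{6}$$

The constant $K_1$ and the required smallness depend only on $\gamma,r,M,\omega$.

Where $a=0$, put $\tilde x=x$. Elsewhere put

$$\lambda=a/|a|,\quad\tau=\sqrt{8|a|/\gamma},\quad\ell=\Psi_s'(x)^*\lambda,\quad w=\operatorname{pr}_C(x-\ell)-x .$$

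Then $\|w\|\le M$ and $\langle\ell,w\rangle\le-\|w\|^2$.

On the open set $\{\|w\|<\gamma\}$, condition (R2) holds. Let $\pi$ be the orthogonal projection onto $\lambda^\perp$, and define a self-adjoint operator $B$ on $\mathcal I$ by

$$\langle Bh,h\rangle=\langle\lambda,\Psi_s''(x)[h,h]\rangle+\tfrac\gamma2\|h\|^2+\tau^{-2}|\pi\Psi_s'(x)h|^2 .$$

Its negative part $T=(|B|-B)/2$ is norm-continuous in $s$, and has rank at least $j+1$ by (R2). Let $b$ be the projection of $\ell/\tau$ onto $\mathcal I$. Choose $y$ by Stage I with $\|y\|\le\gamma/16$, and put

$$h=-T(b+y)/\|T(b+y)\| .$$

Then $\langle Bh,h\rangle\le0$ and $\langle b+y,h\rangle\le0$. With $\mu=\max\{-\langle\ell,h\rangle,0\}$, it follows that

$$\langle\lambda,\Psi_s''(x)[h,h]\rangle\le-\tfrac\gamma2,\qquad|\pi\Psi_s'(x)h|\le\sqrt M\,\tau,\qquad-\mu\le\langle\ell,h\rangle\le-\mu+\tfrac{\gamma\tau}{16}. \tag{7}$$

Let $\sigma\in(0,\tau]$ solve $\mu\sigma+\sigma^2=\tau^2$. Let $\theta\in[0,1]$ be a continuous function of $\|w\|$, equal to $1$ for $\|w\|\le\gamma/2$ and to $0$ for $\|w\|\ge3\gamma/4$. Put

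$$\tilde x=x+\theta\sigma h+\gamma^{-1}\tau^2w .$$

This is continuous in $s$, and it lies in $C$ when $\tau^2\le\gamma$. Taylor's formula gives, uniformly in $s$,

$$\Delta=\theta\sigma\Psi_s'(x)h+\gamma^{-1}\tau^2\Psi_s'(x)w+\tfrac12\theta^2\sigma^2\Psi_s''(x)[h,h]+o(\tau^2).$$

By (7), $|\Delta|=O(\tau^2)$ and

$$\langle\lambda,\Delta\rangle\le-\theta\mu\sigma-\tfrac\gamma4\theta^2\sigma^2-\gamma^{-1}\tau^2\|w\|^2+\tfrac\gamma{16}\tau^2+o(\tau^2).$$

If $\theta=1$, the first two terms sum to at most $-\gamma\tau^2/4$. If $\theta<1$, the third term is at most $-\gamma\tau^2/4$. Thus $\langle\lambda,\Delta\rangle\le-\gamma\tau^2/8=-|a|$ for small $\tau$, which proves (6).

STAGE III. Put $K_2=K_1+2/\epsilon$, $\eta=K_2^{-2}$ and $\delta_1=\min\{\epsilon/16,\ \delta/(1+M)\}$. Starting from $x_0=g$ and $\chi_0=1$, we construct continuous $x_i:P\to C$ and $\chi_i>0$ such that

$$a_i:=\Psi_s(x_i)-\chi_iv\quad\text{satisfies}\quad|a_i|\le\delta_1\chi_i|v|. \tag{8}$$

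Where $a_i\ne0$, put $\lambda=a_i/|a_i|$. Let $\alpha\in[0,1]$ be a continuous function of $\langle\lambda,v\rangle/|v|$, equal to $0$ below $-\epsilon$ and to $1$ above $-\epsilon/2$. By (b), Stage II applies to $x_i$ and $a=\alpha\eta a_i$. Call its result $x_{i+1}$, and put

$$\chi'=\chi_i-\frac{2(1-\alpha)\eta|a_i|}{\epsilon|v|},\qquad\chi_{i+1}=\Big(1-\frac{\eta\delta_1}{16}\Big)\chi' .$$

For $a'=\Psi_s(x_{i+1})-\chi'v$, we have

$$\langle\lambda,a'-a_i\rangle\le-\eta|a_i|,\qquad|a'-a_i|\le K_2\eta|a_i|.$$

Hence $|a'|\le(1-\eta/2)|a_i|$. Consequently,

$$|a_{i+1}|\le(1-\tfrac{7}{16}\eta)\,\delta_1\chi_i|v|,\qquad\chi_{i+1}\ge(1-\tfrac3{16}\eta)\chi_i,$$

so (8) is preserved.

The $\chi_i$ decay at a fixed geometric rate, and (6) gives $\|x_{i+1}-x_i\|\le\sqrt{\delta_1\chi_i|v|}$. The total displacement is thus at most $K\sqrt{|v|}$. For small $v_0$ this is at most $r$, so the induction continues indefinitely. The $x_i$ converge uniformly to a family of zeros.

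Join consecutive $x_i$ by segments to obtain the homotopy. On the $i$th segment, $\Psi_s$ differs from its affine interpolant by at most $M\delta_1\chi_i|v|/8$. Together with (8), this proves the last assertion. ∎

## 4. Proofs of Theorems 2.1 and 2.3

We turn each inequality into an equation by adding $\|z_i\|^2$, where $z_i\in\ell^2$ is a new free variable. The sets $C$ and $\mathcal I$ are multiplied by these copies of $\ell^2$. Formula (2) shows what happens to a multiplier of the extended system.

* It vanishes on the rows with $z_i\ne0$. Deleting such a row lowers both the rank and $m$ by one, and preserves the index.
* If it is negative on a row with $z_i=0$, its order is infinite.
* Otherwise its order equals the order computed in $X$ with the inactive rows deleted.

For (P), we use

$$\Psi(x,z)=\big(f(x)+\|z_0\|^2,\ (F_{1,i}(x)+\|z_i\|^2)_i,\ F_2(x)\big).$$

Fix a unit vector $e\in\ell^2$, and let $e_0$ be the first coordinate vector of $\mathbb R^{k+1}$. We lift $x\in S$ by setting $z_0=0$ and $z_i=\sqrt{-F_{1,i}(x)}\,e$.

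Call $Z\subset S$ *$j$-regular* if there are $\gamma,r$ such that all pairs based within $r$ of its lift are $(j,\gamma)$-regular, and the bounds in (a) hold within $2r$ of its lift. By Lemma 3.1, a compact set without multipliers of order at most $j$ is $j$-regular.

**Lemma 4.1.** *For a $j$-regular set $Z$ there are $v_0,K>0$ with the following property. Let $g$ be a $j$-family in $S$, and let $\theta:P\to[0,v_0]$ be continuous and vanish wherever $g\notin Z$. Then some $j$-family $\tilde g$ in $S$ satisfies*

$$f(\tilde g)\le f(g)-\theta,\qquad\|\tilde g-g\|\le K\sqrt\theta .$$

*If $\dim P<j$, it can be joined to $g$ by a homotopy in $S$ along which $f\le f(g)$ and the same distance bound holds.*

*Proof.* Apply Theorem 3.1 to the lift of $g$ and to $\Psi_s=\Psi-(f(g(s))-\theta(s))e_0$. For the homotopy, apply the first assertion on $P\times[0,1]$ with $t\theta(s)$ in place of $\theta(s)$. ∎

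*Proof of Theorem 2.1.* The layer $Z=\{x\in S:a\le f\le b\}$ is $j$-regular. Divide $[a,b]$ into steps of length at most $v_0$. To descend to the next level $c'$, apply Lemma 4.1 with $\theta=\max\{f(g)-c',0\}$. Points of $S^a$ never move. ∎

This proof uses only the $j$-regularity of the layer, a fact needed in Section 6.

*Proof of Theorem 2.3.* Assume $f(x_0)=0$. Extend the projected family by $z_i=\sqrt{-t_n(\Phi'(x_0)h)_i}\,e$ on the row of $f$ and on the inequality rows. For $\kappa>0$, the value of $\Psi+\kappa t_n^2e_0$ on this family is

$$v=t_n^2\big(\tfrac12\Phi''(x_0)[h,h]+\tfrac12\Phi'(x_0)w+\kappa e_0+o(1)\big).$$

By (5), we can fix $\kappa,\epsilon>0$ such that $\langle\lambda,v\rangle<-2\epsilon|v|$ for all $\lambda\in\Lambda_j$ and all large $n$. A unit vector with $\langle\lambda,v\rangle\ge-\epsilon|v|$ is then at distance at least $\epsilon$ from $\Lambda_j$. Lemma 3.1 at $(x_0,0)$ therefore gives (b) for large $n$.

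Apply Theorem 3.1 with $\delta=\epsilon$. The displacement is $O(t_n)$, and the final points are feasible with $f\le-\kappa t_n^2$. At any point of the homotopy where $\Psi+\kappa t_n^2e_0\ne0$, every $\lambda\in\Lambda_j$ satisfies

$$\mathcal L(x,\lambda)\le\langle\lambda,\Psi+\kappa t_n^2e_0\rangle<0=\mathcal L(x_0,\lambda).\qquad∎$$

## 5. Proof of the Morse inequalities

Stage I passes to the quadratic model at a point $x_0\in Z_j$. Stage II computes the local homology there. Stage III crosses a critical level, and Stage IV adds up the contributions.

STAGE I. Put $c=f(x_0)$. After a linear change in $\mathbb R^k$, write $F=(F^a,F^b)$, where $(F^a)'(x_0)$ is onto $\mathbb R^{k-d}$ and $(F^b)'(x_0)=0$. Parametrize $\{F^a=0\}$ near $x_0$ by a $C^2$ map $\xi$ on a neighborhood of zero in $V$, with $\xi(0)=x_0$ and $\xi'(0)=\mathrm{id}$. If $\nu=2$, choose $\bar\lambda$ with zero $F^b$-component. Define

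$$\Phi_t(h)=\big(t^{-\nu}(f(\xi(th))-c),\ t^{-2}F^b(\xi(th))\big),\qquad\Phi_0=(f_0,\tfrac12Q).$$

For small $t\ge0$, this family is continuous in the $C^2$ norm on bounded sets. Restriction to $\{F^a=0\}$ and rescaling preserve orders. We prove two assertions.

**(A)** *The problem $f_0\to\min$, $Q=0$ has no multiplier of order at most $j$ at any feasible $h\neq0$.*

Let $(\alpha,\beta)$ be a multiplier of $\Phi_0$ at $h$, with $\alpha\ge0$. If $\nu=2$, put $\lambda=\alpha\bar\lambda+(0,0,\beta)$. If $\nu=1$, then $\beta\ne0$, and we put $\lambda=(0,0,\beta)$.

Up to normalization, $\lambda$ is a multiplier at $x_0$, and the Hessian of $\langle(\alpha,\beta),\Phi_0\rangle$ is $\mathcal L''(x_0,\lambda)|_V$. In both cases, stationarity at $h$ reads

$$\mathcal L''(x_0,\lambda)[h,\cdot]=-\alpha f'(x_0)\quad\text{on }V. \tag{9}$$

So $\lambda$ is degenerate, and its order exceeds $j$ by hypothesis. A subspace admissible in (1) for $(\alpha,\beta)$ is admissible for $\lambda$, and $\operatorname{codim}V=k-d$. Hence the order of $(\alpha,\beta)$ also exceeds $j$.

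**(B)** *The mapping $\Psi_0$, where $\Psi_t(h,z)=(\Phi_t(h)+\|z\|^2e_0,\ |h|^2-1)$, has no multiplier of order at most $j$ at any of its zeros.*

Suppose that $(\alpha,\beta,\beta')$ is such a multiplier. Then $\alpha\ge0$ and $\alpha f_0(h)=0$. Evaluating the stationarity condition on $h$ gives $\beta'=0$. As in (A), we obtain a degenerate multiplier $\lambda$ satisfying (9).

By Section 4, $\mathcal L''(x_0,\lambda)\ge0$ on a subspace $\Pi\subset V\cap h^\perp$, and one of two cases occurs.

* $z=0$, $\operatorname{codim}_V\Pi\le d+j+1$ and $\Pi+\mathbb Rh\subset\operatorname{Ker}\Phi'(x_0)$.
* $z\ne0$, $\alpha=0$ and $\operatorname{codim}_V\Pi\le d+j$.

In either case $(\Pi+\mathbb Rh)\cap\operatorname{Ker}\Phi'(x_0)$ has codimension at most $d+j$ in $V$, and by (9) the form is nonnegative on it. Thus $\lambda$ is degenerate and has order at most $j$, a contradiction.

In finite dimension, a limit of multipliers of order at most $j$ again has order at most $j$: pass to a limit of the subspaces in (1). Hence $Z_j$ is closed. If points $\xi(t_nh_n)\in Z_j$ with $|h_n|=1$ and $t_n\downarrow0$ existed, the same argument applied to $\Phi_{t_n}$ would contradict (A). So $Z_j$ is finite.

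STAGE II. For small $\rho>0$, put

$$W=\{(t,h):0\le t\le\rho,\ |h|=1,\ \Phi_t(h)\in(-\infty,0]\times\{0\}\}.$$

This set has a lifting property. *Given a $j$-family $(t,h)$ in $W$ and a continuous $t':P\to[0,\rho]$, there is a continuous $h'$ with $(t',h')\in W$, and $h'=h$ wherever $t'=t$.*

To prove it, lift $h$ to a zero $(h,z)$ of $\Psi_t$ with $z\in\mathbb R_+e$. By (B) and Lemma 3.1, the mappings $\Psi_{t'}$ satisfy the hypotheses of Theorem 3.1 near these points, with constants independent of small $\rho$. The residual $\Phi_{t'}(h)-\Phi_t(h)$ is at most $v_0$ in norm for small $\rho$, and it vanishes where $t'=t$. Theorem 3.1 gives $h'$.

Take $t'=0$, or $t'=\max\{t,t_0\}$ with a small $t_0>0$. When $\dim P<j$, also interpolate linearly between $t$ and $t'$. This shows that $W$ is $j$-compressible both into $W\cap\{t=0\}=\Gamma(x_0)$ and into $W\cap\{t>0\}$.

The set $U=\{x_0\}\cup\{\xi(th):(t,h)\in W\}$ is a neighborhood of $x_0$ in $S^c$, and $U\setminus\{x_0\}\cong W\cap\{t>0\}$. A family $g$ of dimension less than $j$ in $U$ contracts to $x_0$: on the open set $\{g\ne x_0\}$, use the lifting property with $t'=(1-\sigma)t$, $\sigma\in[0,1]$. Therefore $\tilde H_q(U)=0$ for $q<j$, and

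$$H_q(U,U\setminus\{x_0\})\cong\tilde H_{q-1}(\Gamma(x_0)),\qquad q<j. \tag{10}$$

STAGE III. Let $Z=Z_j\cap\{f=c\}$. Take $\varepsilon$ so small that $[c-\varepsilon,c+\varepsilon]$ contains no other value of $f|_{Z_j}$.

First, $S^c\setminus Z$ is $j$-compressible into $S^{c-\varepsilon}$. Indeed, the part of a compact family on which $f\ge c-\varepsilon$ has $j$-regular image. Lemma 4.1 lowers the family slightly below $c$ without meeting $Z$, and then Theorem 2.1 applies.

Next we show that $S^{c+\varepsilon}$ is $j$-compressible into $S^c$. Near $x_0\in Z$, write a family in $S\setminus\{x_0\}$ as $\xi(th)$, with $|h|=1$ and $t\le\rho$. By (A) and Lemma 3.1, for small $\rho$ the proof of Lemma 4.1 applies to the mappings $\Phi_{t(s)}$ with uniform constants. It lowers $f$ by any continuous amount $\theta\le v_0t^\nu$, with displacement at most

$$Kt\sqrt{\theta/t^\nu}\le K\sqrt\theta .$$

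If $f\ge c+\eta/2$, then $t^\nu\ge\mathrm{const}\cdot\eta$. At such points, every amount $\theta\le\kappa\eta$ is therefore allowed, where $\kappa\in(0,\frac12)$ is a small constant.

Now let $g$ be a $j$-family in $S^{c+\eta}$, $0<\eta\le\varepsilon$. We lower it to the level $c+(1-\kappa)\eta$ in two steps.

1. Multiply the required decrease by a cutoff that equals $1$ for $t\le\rho/2$ and is supported in $t<\rho$ around each point of $Z$. Apply the preceding construction.
2. For small $\varepsilon$, the points still above the required level lie outside the neighborhoods $t<\rho/4$. They thus lie in a fixed compact $j$-regular set. Lemma 4.1 lowers them, after $\kappa$ is decreased independently of $\eta$.

The total displacement is $O(\sqrt\eta)$, and points of $S^c$ do not move. On iteration the families converge uniformly to a family in $S^c$. When $\dim P<j$, the accompanying homotopies concatenate to a continuous homotopy.

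STAGE IV. By Stage III and the five lemma,

$$H_q(S^{c+\varepsilon},S^{c-\varepsilon})\cong H_q(S^c,S^c\setminus Z),\qquad q<j.$$

Excision and (10) give (3). At levels not meeting $Z_j$, (3) follows from Theorem 2.1.

By the same theorem, $H_q(S^c)$ does not change between consecutive values of $f|_{Z_j}$. The exact sequences of the pairs in (3) now give the first inequality in (4). The second is Proposition A in the Appendix.

If all multipliers are nondegenerate, $j$ is arbitrary. Additivity of the Euler characteristic and Proposition A give the last assertion. ∎

## 6. Proof of Theorem 2.4

Embed $\Sigma$ in some $\mathbb R^N$. Let $\mathcal E(p,u)$ be the endpoint of the trajectory that starts at $p$ with control $u$. We use three standard facts [3, 10, 14, 15].

1. The mapping $\mathcal E$ is smooth, and its derivatives are bounded on bounded sets. If $p_n\to p$ and $u_n\rightharpoonup u$, then $\mathcal E$ converges, $\mathcal E'$ converges in norm, and $\mathcal E''[h,h]$ converges for each fixed $h$.
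2. Let a nonzero covector $\lambda$ on $\Sigma$ annihilate the range of $\mathcal E_u(p,u)$. If $\lambda\mathcal E_{uu}(p,u)$ has finite negative index on $\operatorname{Ker}\mathcal E_u(p,u)$, then the trajectory is Goh.
3. Near the diagonal of $\Sigma\times\Sigma$, there is a continuous map $\varsigma$ into $L^2$ with $\mathcal E(p,\varsigma(p,p'))=p'$ and $\varsigma(p,p)=0$. It is obtained by composing the commutator flows of Chow's theorem for finitely many brackets spanning $T\Sigma$, and applying the implicit function theorem.

Subdividing paths and concatenating the controls $\varsigma$, we can approximate any compact family of paths uniformly by a continuous family of trajectories with the same endpoints. Constant paths receive the control $u=0$.

Take $f=\|u\|^2$, $C=\mathcal I=X$ and $k_1=0$.

* In case (i), $X=L^2$, and $F(u)$ is $\mathcal E(p,u)$ read in a chart centered at $p'$.
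* In case (ii), $X=\mathbb R^N\times L^2$ and $F(x,u)=\mathcal E(\pi_\Sigma x,u)-x$, where $\pi_\Sigma$ is the tubular retraction. Then $S$ is the space of horizontal loops, given by their base points and controls.

In both cases $F$ is defined on a uniform neighborhood of each bounded part of $S$, which is all that Lemma 4.1 requires.

Let $0<a<b$, and suppose that no normal geodesic of the required kind has $f\in[a,b]$. We claim that the layer $\{x\in S:a\le f\le b\}$ is $j$-regular for every $j$.

If not, there are points within $1/n$ of its lift and unit vectors $\lambda^n$ which do not form $(j,1/n)$-regular pairs. In particular, $\Psi'^*\lambda^n\to0$. After extraction, $\lambda^n\to\lambda$, the base points converge, and $u_n\rightharpoonup u$. The limit is feasible.

Suppose that $\lambda_0\ne0$. The $u$-component of $\Psi'^*\lambda^n\to0$ and fact 1 show that $u_n\to u$ strongly. The limit satisfies the Lagrange rule with $\lambda_0\ne0$, so it is a normal geodesic with $f\in[a,b]$. In case (ii), the $x$-component says that its covector is periodic. This was excluded.

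So $\lambda_0=0$, and $\lambda$ annihilates $F'$ at the limit. In case (ii), differentiation in the directions normal to $\Sigma$ shows that $\lambda_2$ is tangent to $\Sigma$, so it defines a nonzero covector. The limiting trajectory is not Goh: in case (i) by assumption, and in case (ii) because there are no Goh trajectories.

By fact 2, $\langle\lambda,\Psi''\rangle$ is negative definite on a subspace of $L^2$ of dimension $k+j+1$. By fact 1, the forms $\langle\lambda^n,\Psi''\rangle$ converge on this subspace. The condition $\Psi'h\in\mathbb R\lambda^n$ imposes only $k$ equations. Hence (R2) holds for large $n$ with a fixed $\gamma$, a contradiction.

The claim is proved. By Section 4, $S^b$ is $j$-compressible into $S^a$ for every $j$.

(i) Suppose that all normal geodesics from $p$ to $p'$ have $f<a$. Let $\Omega$ be the space of continuous paths from $p$ to $p'$. Both maps $S^a\to S\to\Omega$ are then onto in integral homology.

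The trajectories in $S^a$ are equicontinuous. Hence, up to homotopy, $S^a\to\Omega$ factors through a compact subset of a finite-dimensional manifold of broken Riemannian geodesics. Thus $H_*(\Omega;\mathbb Z)$ is finitely generated.

If $\pi_1(\Sigma)$ is infinite, this is false in degree zero. If $\pi_1(\Sigma)$ is finite, apply Serre's theorem [16] to the universal cover: the loop space of a closed simply connected manifold of positive dimension has nonzero homology in infinitely many degrees. This is again a contradiction.

(ii) We follow the Lyusternik–Fet argument. Since $\Sigma$ is not contractible, some map from a sphere of dimension $i\ge1$ into $\Sigma$ is not null-homotopic. View it as a family of loops over an $(i-1)$-dimensional disc, with constant loops over the boundary, and approximate it by a family in $S$.

If there were no nonconstant closed normal geodesic, this family could be deformed, relative to the boundary, into $S^a$ for arbitrarily small $a$. The resulting short loops contract to their base points. The original map would then factor through a disc up to homotopy, a contradiction. ∎

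## 7. Appendix

We use the notation of Section 1.

**Proposition A.** *For every $q$, we have $\dim\tilde H_{q-1}(\Gamma(x))\le m_q(x)$. The alternating sums of the two sides over $q$ are equal.*

*Proof.* All sets below are semialgebraic and locally compact. We use the exact sequences of $H_c$, the Thom isomorphism, and two consequences of base change [18]. First, a space has zero $H_c$ if all fibers of some continuous map on it have zero $H_c$. Second, a proper surjection with convex fibers induces an isomorphism of $H_c$.

The cone $\mathcal K=\{h\in V:Q(h)=0,\ f_0(h)\le0\}$ satisfies $H_c^q(\mathcal K)\cong\tilde H^{q-1}(\Gamma(x))$. Put

$$T=\{(\lambda,h)\in A\times V:\ \mathcal L''(x,\lambda)[h,h]\le0,\ f'(x)h\le0\}.$$

The fiber of $T$ over $h\in\mathcal K$ is $A$. Every other fiber over $V$ is empty or a closed half-space, and so has zero $H_c$. Therefore

$$H_c^{q+d}(T)\cong H^{q+d}_c(A\times\mathcal K)\cong H_c^q(\mathcal K). \tag{11}$$

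Now fix $\lambda$, and let $T_\lambda$ be the fiber over it. Put

$$G=\{h\in V:\mathcal L''(x,\lambda)[h,h]\le0\},\qquad G'=G\cap\operatorname{Ker}\Phi'(x).$$

Let $E$ and $E'$ be the nonpositive spectral subspaces of the form on $V$ and on $\operatorname{Ker}\Phi'(x)$. Their dimensions $i$ and $i'$ satisfy $i'\in\{i,i-1\}$.

The orthogonal projections $G\to E$ and $G'\to E'$ are proper surjections with convex fibers. Thus $H_c(G)$ and $H_c(G')$ are one-dimensional, in degrees $i$ and $i'$ respectively. If $\nu=2$, then $T_\lambda=G=G'$. If $\nu=1$, then $G=T_\lambda\cup(-T_\lambda)$, and the two parts meet in $G'$.

Suppose that $i'=i-1$. In the Mayer–Vietoris sequence

$$H^p_c(G)\to H_c^p(T_\lambda)\oplus H_c^p(T_\lambda)\to H_c^p(G'),$$

the outer dimensions sum to at most one. Hence $H_c(T_\lambda)=0$.

Suppose that $i'=i$. The projection $E'\to E$ is a linear isomorphism, so the restrictions $H_c(G)\to H_c(G')\to H_c(E')$ are isomorphisms. It follows that $H_c(G\setminus G')=0$. Hence $H_c(T_\lambda\setminus G')=0$, and $H_c(T_\lambda\setminus E')=0$.

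Partition $A$ according to the values of $(i,i')$. Both functions are upper semicontinu, so the pieces are the successive differences of a finite filtration by closed sets. Over a piece with $i'\ne i$, the set $T$ has zero $H_c$. Over $A_i$, the spaces $E'$ form a vector bundle of rank $i$, and therefore

$$H_c^{q+d}(T|_{A_i})\cong H_c^{q+d-i}(A_i).$$

The exact sequences of the filtration, together with (11), prove both assertions. ∎

## References

1. A. V. Arutyunov, F. L. Pereira, Second-order necessary optimality conditions for problems without a priori normality assumptions, *Math. Oper. Res.* 31 (2006), 1–12.
2. A. V. Arutyunov, *Optimality Conditions: Abnormal and Degenerate Problems*, Kluwer, 2000.
3. A. A. Agrachev, A. V. Sarychev, Abnormal sub-Riemannian geodesics: Morse index and rigidity, *Ann. Inst. H. Poincaré Anal. Non Linéaire* 13 (1996).
4. A. A. Agrachev, Topology of quadratic maps and Hessians of smooth maps, *J. Soviet Math.* 49 (1990).
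5. A. Agrachev, A. Lerario, Systems of quadratic inequalities, *Proc. London Math. Soc.* 105 (2012).
6. H. Th. Jongen, P. Jonker, F. Twilt, *Nonlinear Optimization in Finite Dimensions*, Kluwer, 2000.
7. M. Goresky, R. MacPherson, *Stratified Morse Theory*, Springer, 1988.
8. M. Buchner, J. Marsden, S. Schecter, Applications of the blowing-up construction and algebraic geometry to bifurcation problems, *J. Differential Equations* 48 (1983).
9. A. C. Lazer, S. Solimini, Nontrivial solutions of operator equations and Morse indices of critical points of min-max type, *Nonlinear Anal.* 12 (1988).
10. F. Boarotto, A. Lerario, Homotopy properties of horizontal path spaces and a theorem of Serre in subriemannian geometry, *Comm. Anal. Geom.* 25 (2017).
11. A. Agrachev, F. Boarotto, A. Lerario, Homotopically invisible singular curves, *Calc. Var. Partial Differential Equations* 56 (2017).
12. A. Lerario, A. Mondino, Homotopy properties of horizontal loop spaces and applications to closed sub-Riemannian geodesics, *Trans. Amer. Math. Soc. Ser. B* 6 (2019).
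13. L. Rizzi, G. Rovelli, Topology and regularity of small sub-Riemannian balls under an index condition, arXiv:2610.38962.
14. A. Agrachev, D. Barilari, U. Boscain, *A Comprehensive Introduction to Sub-Riemannian Geometry*, Cambridge University Press, 2020.
15. L. Rifford, *Sub-Riemannian Geometry and Optimal Transport*, Springer, 2014.
16. J.-P. Serre, Homologie singulière des espaces fibrés, *Ann. of Math.* 54 (1951).
17. D. Blackwell, An analog of the minimax theorem for vector payoffs, *Pacific J. Math.* 6 (1956).
18. G. E. Bredon, *Sheaf Theory*, 2nd ed., Springer, 1997.
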